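# Causal Network Learning from Re-sampled Pools of Interventions: Sharp Thresholds for the Number of Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the re-sampling approach of He and Geng (2016) can be improved. In that approach, $m$ interventions with unknown targets are applied to a causal network, and $K$ random subsets of $s$ interventions are pooled. We consider discrete networks with independently drawn, faithful and conservative interventions, and we allow any learner that sees only the pools and their exact distributions. For $s\le m/2$, we first show that the worst-case number of pools needed for the skeleton and v-structures has order $\min\{s^2,m^{3/4}\}$. Next we suppose that every intervention has at most $k$ targets, and that this sparsity singles out the true network in its Markov equivalence class. The number needed for the whole network then has order $\min\{s^{2k},m^{1-1/(2k+2)}\}$. The two upper bounds remain valid with only $4$ and $2k+2$ observations per intervention. Finally, for every $\varepsilon>0$, we construct an edge that graph merging orients but that $m^{1-\varepsilon}$ random pools of size $s\ge m^\varepsilon$ cannot orient.

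## 1. Introduction

A causal network is usually described by a directed acyclic graph (DAG), and interventions help to learn it even when their targets are unknown. Most methods for this case use the data of each intervention separately (Eaton and Murphy, 2007; Squires et al., 2020; Jaber et al., 2020). For example, Perry et al. (2022) orient edges by assuming that few mechanisms change at a time, and Guo et al. (2023) do so by assuming that the mechanisms vary independently. Other work uses a single pool of data. Eberhardt (2008) gives a condition under which pooling preserves an independence, and Saeed et al. (2020) study what one mixture reveals about the DAGs behind it.

He and Geng (2016) propose a method of each kind. Their graph-merging method needs a large sample from every intervention. Their data-pooling method is meant for small samples, but its guarantee covers only the vertices that are never manipulated. Between the two, they propose to re-sample the *interventions*: draw $K$ random subsets, pool each subset, and count how often each edge is learned. They support this step by simulations, with $K=100$ pools of $30$ out of $50$ interventions. To our knowledge, it is not known how many such pools are needed to recover a network.

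In this paper, we determine this number up to a constant factor. The variables are discrete, the interventions are drawn independently and are faithful and conservative, and the learner sees only the pools and their distributions. For pools of size $s\le m/2$, the worst-case threshold is

$$K_r=\min\{s^{r-2},\,m^{1-1/r}\}. \tag{1}$$

Here $r=4$ for the skeleton and v-structures. For the whole DAG, when it is identified by a bound of $k$ targets per intervention, $r=2k+2$. Thus pools of half the interventions give the Markov equivalence class once $K\gg m^{3/4}$, even if every vertex is sometimes manipulated. In comparison, about $m$ pools are needed to solve for all the individual distributions (see So et al., 2023). We also show that no finite $r$ covers the arrows that graph merging obtains from deleted edges.

The closest work in method is that of Fan et al. (2026). They estimate the moments of independent regression coefficients from a triangular system of equations, and they prove a sub-linear sample complexity for learning their law, with a matching lower bound. Our Lemma 1 is a noiseless variant of that idea. Using products of observations from one group to estimate moments of a mixing law is standard (Vandermeulen and Scott, 2019), as are lower bounds by moment matching (Wu and Yang, 2020). Our contribution is to find the exact orders $4$ and $2k+2$ that causal structure requires, to realize them by intervention models, and to derive (1) for all pool sizes.

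Section 2 gives the model and two learning problems. Section 3 proves upper and lower bounds for an arbitrary collection of pools. Section 4 applies them to re-sampling, and Section 5 discusses their scope.

## 2. Causal network model and learning from pools

In this section, we first state the assumptions on the interventions and then describe what a collection of pools reveals.

### 2.1 Causal network model with random interventions

Let $G$ be a DAG on $X=\{x_1,\dots,x_p\}$. Every variable has at most $q$ values, and every parent set $pa_i$ has at most $d$ elements. The $j$th intervention has an unknown target set $M_j$ and produces the distribution

$$P_j(X)=\prod_{x_i\notin M_j}P(x_i\mid pa_i)\prod_{x_i\in M_j}P_j(x_i\mid pa_i^j),\qquad pa_i^j\subseteq pa_i .$$

Let $G_j$ be the corresponding subgraph of $G$. A *model* consists of $G$, the tables $P(x_i\mid pa_i)$, and a law from which the $m$ interventions are drawn independently, as they are in the simulations of He and Geng. The changes made within one intervention may be arbitrarily dependent.

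The first assumption is the random version of the conditions that He and Geng use for graph merging.

**Assumption 1.** Almost surely, $P_j$ is faithful to $G_j$. The interventions are conservative, that is, each vertex lies outside $M_j$ with positive probability.

For vertices $x,y$ and $S\subseteq X\setminus\{x,y\}$, define

$$\Delta(x,y\mid S)=E\sum\big[P_1(x,y,S)P_1(S)-P_1(x,S)P_1(y,S)\big]^2 .$$

The sum runs over the values of the variables, and the expectation is over the intervention. Every $P_j$ factorizes according to $G$, so $\Delta(x,y\mid S)=0$ whenever $S$ d-separates $x$ and $y$ in $G$.

**Assumption 2.** We have $\Delta(x,y\mid S)\ge\lambda$ whenever $|S|\le d$ and either $x$ and $y$ are adjacent or $S$ contains a common child of $x$ and $y$.

Assumption 1 implies Assumption 2 for some $\lambda>0$. Indeed, with positive probability the head of the edge, or the common child, is not a target. Then $x$ and $y$ are d-connected given $S$ in $G_j$.

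Now let $1\le k<p$. For a DAG $H$ with conditional probability tables $\theta=(\theta_i)$, define

$$R_i=\sum\big[P_1(x_i,pa_i^H)-\theta_i(x_i\mid pa_i^H)P_1(pa_i^H)\big]^2,\qquad \Gamma(H)=\min_\theta\max_{|T|=k+1}E\prod_{i\in T}R_i .$$

The minimum is attained by compactness. Hence $\Gamma(H)=0$ exactly when some fixed tables for $H$ agree with almost every $P_j$ at all but $k$ vertices. In that case sparsity cannot exclude $H$, even if every $P_j$ is known.

**Assumption 3.** Every intervention has at most $k$ targets, and $\Gamma(H)\ge\lambda$ for every DAG $H\neq G$ that is Markov equivalent to $G$.

We study two problems, and we attach an *order* $r$ to each.

- **Problem A** ($r=4$). Under Assumptions 1 and 2, find the skeleton and v-structures of $G$.
- **Problem B** ($r=2k+2$). Under Assumptions 1–3, find $G$.

The learner knows $d$, $\lambda$ and, in Problem B, $k$.

### 2.2 Pooling schemes

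A *pooling scheme* consists of $\mathbb I_0=\{1,\dots,m\}$ and non-empty subsets $\mathbb I_1,\dots,\mathbb I_K$, chosen independently of the interventions. The learner sees these sets and the pooled distributions

$$P_{\mathbb I_a}=|\mathbb I_a|^{-1}\sum_{j\in\mathbb I_a}P_j,\qquad a=0,\dots,K .$$

In the absence of testing errors, every graph and frequency computed by the re-sampling approach is a function of this input.

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the indicator vectors of the pools. Knowing the pool averages of a vector $\xi\in\mathbb R^m$ is the same as knowing $\Pi\xi$. Write $A^{\circ\ell}$ for the entrywise power of a matrix, and put

$$W_\ell(A)=\mathbf 1^\top A^{\circ \ell}\mathbf 1=\sum_{j,l}A_{jl}^\ell,\qquad W_\ell=W_\ell(\Pi),\qquad W_r^*=\min_{1\le\ell\le r}W_\ell .$$

Since $A^{\circ\ell}$ is a principal submatrix of $A^{\otimes\ell}$, we have, in the positive semidefinite order,

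$$0\preceq\Pi^{\circ\ell}\preceq I,\qquad\text{and}\qquad 0\preceq A\preceq B\ \Longrightarrow\ W_\ell(A)\le W_\ell(B). \tag{2}$$

Below, $c$ and $C$ denote positive constants that do not depend on $m$, $p$ or the scheme.

## 3. Causal structure learning from pools of interventions

In Section 3.1, we show that a problem of order $r$ can be solved when $W_r^*$ is large. In Section 3.2, we show that it cannot be solved when $W_r$ is small.

### 3.1 The moment method for causal structure learning

The quantities $\Delta$ and $\Gamma$ involve only moments of the random distribution $P_1$ of order $4$ and $2k+2$. We first show how to estimate moments from pools.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. in $[-1,1]$ with cumulants $\kappa_\ell$, and let $W_r^*\ge1$. There are functions $\hat\kappa_1,\dots,\hat\kappa_r$ of $\Pi\xi$ such that, for every $h\ge2$, with probability at least $1-Ce^{-h}$,*

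$$|\hat\kappa_\ell-\kappa_\ell|\le Ch^{\ell/2}W_\ell^{-1/2}\qquad(1\le\ell\le r).$$

*Here $C$ depends only on $r$.*

**Proof.** Put $\eta=\Pi\xi$ and $u_\ell=\Pi^{\circ\ell}\mathbf 1$. The $\ell$th cumulant of $\eta_j$ is $\kappa_\ell u_\ell(j)$. Also $\sum_ju_\ell(j)=W_\ell$, and $\|u_\ell\|^2\le W_\ell$ by (2). Define the $\hat\kappa_\ell$ successively by making the coefficients of $z,\dots,z^r$ vanish in

$$\sum_j\exp\Big(z\eta_j-\sum_{\ell\le r}\hat\kappa_\ell u_\ell(j)z^\ell/\ell!\Big). \tag{3}$$

This is possible because $\hat\kappa_\ell$ first occurs in the coefficient of $z^\ell$, with factor $-W_\ell/\ell!$.

Introduce the Appell expansions

$$\frac{e^{z\eta_j}}{Ee^{z\eta_j}}=\sum_bH_{jb}z^b,\qquad \frac{e^{z\xi_l}}{Ee^{z\xi_l}}=\sum_aA_a(\xi_l)z^a .$$

Here $A_0=1$, and $A_a(\xi_l)$ is centered and bounded by $C$ for $1\le a\le r$. For a fixed $g\in\mathbb R^m$ and $1\le b\le r$, independence gives

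$$\sum_jg_jH_{jb}=\sum_{a_1+\dots+a_m=b}\Big(\sum_jg_j\prod_l\Pi_{jl}^{a_l}\Big)\prod_lA_{a_l}(\xi_l).$$

The coefficients in parentheses are distinct entries of the tensor $\sum_jg_j(\Pi e_j)^{\otimes b}$, whose squared norm is $g^\top\Pi^{\circ b}g$. Group the terms by $B=\{l:a_l>0\}$, and call the group sums $f_B$. Each group has at most $2^b$ terms, so $\sum_B\|f_B\|_\infty^2\le Cg^\top\Pi^{\circ b}g$. Moreover, $f_B$ is centered in each of its arguments.

We use the inequality $\|U+V\|_h^2\le\|U\|_h^2+(h-1)\|V\|_h^2$, which holds when $h\ge2$ and $E(V\mid U)=0$ (Rio, 2009). Separate the sets $B$ that contain $m$, and apply induction on $m$ to both parts, holding $\xi_m$ fixed. This gives $\|\sum_Bf_B\|_h^2\le\sum_B(h-1)^{|B|}\|f_B\|_\infty^2$. By Markov's inequality, with probability at least $1-e^{-h}$,

$$\Big|\sum_jg_jH_{jb}\Big|\le Ch^{b/2}(g^\top\Pi^{\circ b}g)^{1/2}. \tag{4}$$

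Suppose that (4) holds for all $b\le r$, both for $g=\mathbf 1$ and for all entrywise products of at most $r$ of the vectors $u_a$. Put $\delta_a=(\hat\kappa_a-\kappa_a)/a!$. Up to order $z^r$, the series (3) equals

$$\sum_j\Big(\sum_bH_{jb}z^b\Big)\exp\Big(-\sum_a\delta_au_a(j)z^a\Big).$$

Therefore $\delta_\ell W_\ell$ equals $\sum_jH_{j\ell}$ plus a fixed linear combination of terms

$$\delta_{a_1}\cdots\delta_{a_i}\sum_ju_{a_1}(j)\cdots u_{a_i}(j)H_{jb},$$

where $i\ge1$, $a_1+\dots+a_i+b=\ell$, and $a_1,\dots,a_i<\ell$.

The sum over $j$ is at most $Ch^{b/2}(W_{a_1}\cdots W_{a_i})^{1/2}$ in absolute value. For $b\ge1$, this follows from (2) and (4). For $b=0$, we have $i\ge2$, and it follows from the Cauchy–Schwarz inequality. By induction on $\ell$, each of these terms is at most $Ch^{\ell/2}$ in absolute value. Thus $|\delta_\ell|W_\ell\le Ch^{\ell/2}(W_\ell^{1/2}+1)$, which proves the lemma. ∎

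For events $E_1,\dots,E_\ell$ with $\ell\le r$, we have the polarization identity

$$\prod_{i=1}^\ell P_j(E_i)=\frac{\ell^\ell}{2^\ell\ell!}\sum_{\epsilon\in\{\pm1\}^\ell}\epsilon_1\cdots\epsilon_\ell\Big(\frac1\ell\sum_i\epsilon_iP_j(E_i)\Big)^\ell . \tag{5}$$

The pool averages of the quantity in parentheses are known, and moments are polynomials in cumulants. So Lemma 1 gives an estimate of $E\prod_iP_1(E_i)$.

We can do the same when each intervention supplies $n\ge r$ observations and only the contingency tables of the pools are known. Let $\hat P_j$ be the empirical distribution of the $j$th intervention. Average $\prod_i1_{E_i}$ over the ordered $\ell$-tuples of distinct observations from that intervention. This average has mean $E\prod_iP_1(E_i)$. By inclusion–exclusion over coinciding indices, it is a polynomial of degree at most $\ell$ in the numbers $\hat P_j(\bigcap_{i\in B}E_i)$, with coefficients bounded uniformly in $n\ge r$. We then apply (5) and Lemma 1 to the i.i.d. distributions $\hat P_j$.

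> **Algorithm 1: Structure learning from the moments of pools**
>
> **Input:** a pooling scheme, with its pooled distributions or contingency tables.
>
> 1. Expand $\Delta$ and $E\prod_{i\in T}R_i$ into expected products of probabilities. Substitute the estimates above to obtain $\hat\Delta$ and, for Problem B, $\hat\Gamma$.
> 2. Join $x$ and $y$ if $\hat\Delta(x,y\mid S)>\lambda/2$ for all $S$ with $|S|\le d$.
> 3. Make an unshielded triple $x-z-y$ a v-structure if $\hat\Delta(x,y\mid S)>\lambda/2$ for all $S\ni z$ with $|S|\le d$.
> 4. For Problem B, choose a DAG with this skeleton and these v-structures that minimizes $\hat\Gamma$.

**Theorem 1.** *For Problem A or B and any pooling scheme, Algorithm 1 fails with probability at most*

$$Cp^{r(d+2)}\exp\{-c(W_r^*)^{1/r}\},$$

*where $c$ and $C$ depend only on $q,d,r,\lambda$. This holds for exact pooled distributions, and for pooled tables with any $n\ge r$ observations per intervention.*

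**Proof.** Each product involves at most $r(d+2)$ variables, so Lemma 1 is used at most $Cp^{r(d+2)}$ times. Take $h=c(W_r^*)^{1/r}$ with $c$ small. If $h<2$, the claim is trivial for large $C$.

Otherwise, outside an event of the stated probability, all the estimated moments have errors below any prescribed constant. Each expansion in Step 1 has boundedly many terms, with coefficients bounded uniformly in $\theta$. We may therefore assume that all values of $\hat\Delta$ and $\hat\Gamma$ have errors less than $\lambda/2$.

If $x$ and $y$ are not adjacent, the parent set of one of them d-separates them. This set has at most $d$ elements, and it contains every common neighbor that is not a common child. Together with Assumption 2, this shows that Steps 2 and 3 are correct.

In Problem B, any $k+1$ vertices include a non-target, so $\Gamma(G)=0$. Step 4 is then correct by Assumption 3. ∎

### 3.2 A lower bound for all learning methods

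Call a compactly supported law on $\mathbb R^D$ *regular* if it dominates a positive multiple of the uniform law on each of $D$ line segments with linearly independent directions. A regular law need not have a density. This matters because interventions with few targets lie on sets of low dimension.

**Lemma 2.** *Let $r\ge2$ be even, and let $\mu,\nu$ be regular laws on $\mathbb R^D$ with equal moments of all orders below $r$. Let $T_\mu,T_\nu$ be $m\times D$ matrices with i.i.d. rows from $\mu$ and $\nu$. Then*

$$d_{TV}(\Pi T_\mu,\Pi T_\nu)\le C\sqrt{W_r},$$

*where $C$ depends only on $\mu,\nu,r$.*

**Proof.** We may assume $W_r\le1$. Write $\Pi_{jl}=\langle c_j,c_l\rangle$ with $c_j\in\mathbb R^{\operatorname{rank}\Pi}$ and $\sum_jc_jc_j^\top=I$. If the rows are $t_j$, the observation is equivalent to $Y=\sum_jc_j\otimes t_j$.

Put $\mu_\tau=(1-\tau)\mu+\tau\nu$ and $L=2r$. By symmetry and the triangle inequality, it suffices to compare $\tau=0$ with $\tau=1/2$.

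After a linear change of coordinates, the segments of $\mu$ are $o_i+[-1,1]e_i$ for $i\le D$. Let $\zeta$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. Since $\mu_\tau\ge\mu/2$, there is a small $\beta>0$ such that

$$\mu_\tau=L\beta\sum_{i=1}^D\operatorname{Law}(o_i+\zeta e_i)+(1-DL\beta)\rho_\tau\qquad(0\le\tau\le1/2)$$

for probability laws $\rho_\tau$. The derivative $\dot\rho$ is a multiple of $\nu-\mu$.

Accordingly, assign each index $j$ independently to one of the blocks $B_{ih}$, $i\le D$, $h\le L$, with probability $\beta$ each, and otherwise to a set $J$. Put $t_j=o_i+\zeta_je_i$ for $j\in B_{ih}$, and draw $t_j$ from $\rho_\tau$ for $j\in J$. The law of the assignment does not depend on $\tau$.

*Step 1: every block spans the space.* Put $\Sigma_{ih}=\sum_{j\in B_{ih}}c_jc_j^\top$. The matrix Khintchine inequality states that

$$E\operatorname{tr}\Big(\sum_j\epsilon_jA_j\Big)^{2b}\le(2b-1)^b\operatorname{tr}\Big(\sum_jA_j^2\Big)^b$$

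for symmetric matrices $A_j$, independent fair signs $\epsilon_j$ and integers $b\ge1$ (see Mackey et al., 2014). After symmetrization, it gives

$$E\operatorname{tr}(\Sigma_{ih}-\beta I)^{2r-2}\le C\operatorname{tr}\Big(\sum_j\Pi_{jj}c_jc_j^\top\Big)^{r-1}\le C\sum_j\Pi_{jj}^r\le CW_r .$$

For the middle inequality, take a unit eigenvector $e$ of $\sum_j\Pi_{jj}c_jc_j^\top$, apply Jensen's inequality with weights $\langle e,c_j\rangle^2$, and sum over an eigenbasis. Hence, except with probability $CW_r$, every block satisfies $\Sigma_{ih}\succeq\beta I/2$. Fix such an assignment.

*Step 2: the blocks smooth every test function.* The score of $\zeta$ is $\psi(z)=\pi\tan(\pi z/2)$. It has mean $0$ and variance $\pi^2$. Define

$$N_h=\sum_i\sum_{j\in B_{ih}}\zeta_jc_j\otimes e_i,\qquad Z_h=\sum_i\sum_{j\in B_{ih}}\psi(\zeta_j)(\Sigma_{ih}^{-1}c_j)\otimes e_i .$$

The $Z_h$ are independent and centered, with covariance at most $(2\pi^2/\beta)I$.

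Let $\phi$ be smooth and compactly supported, with $|\phi|\le1$. Integration by parts in each $\zeta_j$ gives $E\nabla\phi(y+N_h)=E[\phi(y+N_h)Z_h]$. Put $F(y)=E\phi(y+N_1+\dots+N_L)$. Using a different $N_h$ for each derivative, we obtain

$$\nabla^\ell F(y)=E\big[\phi(y+N_1+\dots+N_L)\,Z_1\otimes\dots\otimes Z_\ell\big]\qquad(\ell\le L).$$

By independence and the Cauchy–Schwarz inequality, every tensor $A$ satisfies

$$|\langle\nabla^\ell F(y),A\rangle|\le C\|A\|, \tag{6}$$

where $\|A\|$ is the Euclidean norm. The constant does not depend on $y$ or on the rank of $\Pi$.

*Step 3: interpolation.* Up to a constant vector, which we absorb into $\phi$, we have $Y=U+\sum_hN_h$ with $U=\sum_{j\in J}c_j\otimes t_j$. Put $g_j(t)=EF(U-c_j\otimes t_j+c_j\otimes t)$. Then

$$\frac d{d\tau}EF(U)=\sum_{j\in J}\int g_j\,d\dot\rho .$$

We use an expansion in the style of Barbour (1986). There are coefficients $a_\gamma$, bounded uniformly in $\tau$, such that every smooth $g$ satisfies

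$$\int g\,d\dot\rho=\sum_{r\le|\gamma|<L}a_\gamma\int\partial^\gamma g\,d\rho_\tau+O(\sup\|\nabla^Lg\|). \tag{7}$$

To see this, require exact equality for all monomials of degree below $L$, allowing all $|\gamma|<L$ in the sum. This is a triangular system with diagonal entries $\gamma!$. Its solution vanishes for $|\gamma|<r$, because the moments of $\dot\rho$ vanish there. Subtracting the Taylor polynomial of $g$ gives the error term, since the supports are bounded.

Now apply (7) to each $g_j$. By (6), the errors add up to at most $C\sum_j\|c_j\|^{2r}\le CW_r$. For $|\gamma|=\ell$, let $e^\gamma$ be the corresponding tensor product of coordinate vectors. After reordering tensor factors,

$$\sum_{j\in J}\int\partial^\gamma g_j\,d\rho_\tau=\Big\langle E\nabla^\ell F(U),\ \sum_{j\in J}c_j^{\otimes\ell}\otimes e^\gamma\Big\rangle .$$

The second tensor has squared norm $\sum_{j,l\in J}\Pi_{jl}^\ell$. This is at most $W_r$, because $|\Pi_{jl}|\le1$, $\ell\ge r$, and $r$ is even. So (6) bounds the derivative in $\tau$ by $C\sqrt{W_r}$. We finish by integrating over $\tau$, taking the supremum over $\phi$, and adding the exceptional probability from Step 1. ∎

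It remains to find different causal structures whose interventions have matching moments. The first example concerns the skeleton.

**Example 1.** Let $x,y\in\{\pm1\}$, $w\in\{-1,0,1\}$ and $g(w)=3w^2-2$. For small $t\in\mathbb R^2$, define

$$P_t=\frac1{12}\Big[\Big(1+\frac{wx}2\Big)\Big(1+\frac{wy}2\Big)+t_1g(w)x\Big(1+\frac{wy}2\Big)+t_2g(w)y\Big(1+\frac{wx}2\Big)\Big].$$

Since $\sum_wg(w)=\sum_wwg(w)=0$, the margin $P_t(x,y)=(1+xy/6)/4$ does not depend on $t$. A direct calculation gives

$$\operatorname{Cov}_t(x,y\mid w)=-t_1t_2\,g(w)^2 .$$

The other five pairwise independence statements, marginal or conditional, fail at $t=0$ and hence for all small $t$.

Let $Z$ be an equal mixture of the uniform laws on $[-1,1]$ and on $\{\pm1\}$. Let $\mu$ be the law of $\delta Ze$, where $\delta$ is small and $e$ is an independent, uniformly chosen coordinate vector. Let $\nu$ be the rotation of $\mu$ by $45^\circ$. Both laws are regular and symmetric, and they have the same covariance. So their moments agree below order $4$.

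Under $\mu$, we have a model on $x\leftarrow w\to y$ with observational distribution $P_0$. Each intervention targets either $x$ or $y$.

Under $\nu$, we have a model on the complete DAG with order $x,y,w$. As its observational distribution we take $P_{t^*}$ for an atom $t^*$ of $\nu$. Only $w$ is ever a target, and with probability $1/8$ there is no target.

Both models satisfy Assumption 1, and their skeletons differ.

For the directions, we use divided differences. If $z_0<\dots<z_N$ and $\deg f\le N$, then

$$\sum_i\frac{f(z_i)}{\prod_{l\ne i}(z_i-z_l)}=\text{the coefficient of }z^N\text{ in }f . \tag{8}$$

The weights alternate in sign, and the last one is positive.

**Example 2.** Let $p=k+1$ and $A=p^2$. Let $P^*$ be the law of $p$ tosses, coded $\pm1$, of a coin whose bias is Beta$(A/2,A/2)$. For $i\notin S$,

$$E^*(x_i\mid x_S)=\bar x_S:=\frac{\sum_{l\in S}x_l}{|S|+A}.$$

All conditional covariances under $P^*$ are positive. Therefore

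$$P_t(X)=P^*(X)\Big(1+\sum_i(t_1+it_2)x_i\Big)$$

is faithful to every complete DAG for all small $t\in\mathbb R^2$.

Suppose that $x_i$ has parents $S$ and children $T$ in a complete DAG. We have $\bar x_{S\cup\{i\}}-\bar x_S=(x_i-\bar x_S)/(|S|+1+A)$. Taking conditional expectations of the linear factor in $P_t$ gives

$$P_t(x_i,x_S)-P^*(x_i\mid x_S)P_t(x_S)=P^*(x_i,x_S)\frac{(p+A)(x_i-\bar x_S)}{|S|+1+A}\big(t_1+\sigma(i,T)t_2\big), \tag{9}$$

where

$$\sigma(i,T)=i+\frac1{p+A}\sum_{l\in T}(l-i).$$

We have $|\sigma(i,T)-i|<1/2$. For fixed $i$, the maximum $\sigma_i^+$ is attained only at $T=\{l>i\}$, and the minimum $\sigma_i^-$ only at $T=\{l<i\}$. Thus

$$\sigma_1^-<\sigma_1^+<\sigma_2^-<\sigma_2^+<\dots<\sigma_p^-<\sigma_p^+ .$$

Apply (8) to these $2k+2$ points and normalize the weights. We obtain random variables $\sigma^+$ and $\sigma^-$, with supports $\{\sigma_i^+\}$ and $\{\sigma_i^-\}$, whose moments agree up to order $2k$.

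Let $\mu$ and $\nu$ be the laws of $Z(-\sigma^+,1)$ and $Z(-\sigma^-,1)$, where $Z$ is independent and uniform on a small interval $[-\delta,\delta]$. Both laws are regular. Their odd moments vanish, so their moments agree below order $2k+2$.

By (9), $\mu$ gives a model on the complete DAG with order $1,\dots,p$, and $\nu$ gives a model on its reversal. Both have observational distribution $P^*$. The $i$th segment of either law leaves the table of $x_i$ unchanged. So there are at most $k$ targets, and Assumption 1 holds.

Finally, suppose that $\Gamma(H)=0$ under $\mu$ for a complete DAG $H$. On the $l$th segment, the polynomial $\prod_iR_i$ vanishes, so some $R_i$ vanishes on the whole segment. Taking $t=0$ shows that $\theta_i$ is the table of $P^*$. Then (9) gives $\sigma(i,T)=\sigma_l^+$, where $T$ is the child set of $x_i$ in $H$. This forces $i=l$ and $T=\{l+1,\dots,p\}$. As $l$ is arbitrary, $H$ is the true DAG. The same argument applies to $\nu$, so both models satisfy Assumption 3 for some $\lambda>0$.

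Example 2 has in-degree $k$. The next example shows that a sparse graph does not lower the order.

**Example 3.** Let $k\ge3$, $r=2k+2$, $\tau=1/2$ and $\rho=\tau^k$. For $x_0,\dots,x_k\in\{\pm1\}$ and $|u|,|v|<1$, define

$$P_{u,v}(X)=\frac{(1+ux_0)(1+vx_k)}{2^{k+1}(1+\rho uv)}\prod_{i=1}^k(1+\tau x_{i-1}x_i).$$

Suppose that $a<b$ and that no vertex of $S$ lies between $x_a$ and $x_b$. The conditional law of $(x_a,x_b)$ given $x_S$ then has the form $f(x_a)(1+\tau^{b-a}x_ax_b)g(x_b)$ with $f,g>0$. Hence $P_{u,v}$ is faithful to the chain. Summation gives

$$\begin{aligned}
P_{u,v}(x_i\mid x_{i-1})&\propto(1+\tau x_{i-1}x_i)(1+\tau^{k-i}vx_i),\\
P_{u,v}(x_i\mid x_{i+1})&\propto(1+\tau x_ix_{i+1})(1+\tau^iux_i),\\
E_{u,v}\,x_i&=(\tau^iu+\tau^{k-i}v)/(1+\rho uv).
\end{aligned}$$

So each forward table is an injective function of $v$ alone, and each backward table is an injective function of $u$ alone. Each mean is strictly increasing in $u$.

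Choose $0<v_1<\dots<v_k<\rho/2$. On the forward chain $x_0\to\dots\to x_k$, define the observational tables by making $x_0$ uniform and giving $x_i$ its forward table at $v=v_i$. Then every point of

$$V=\{u=-\rho v\}\cup\{v=v_1\}\cup\dots\cup\{v=v_k\}$$

is an intervention with at most $k$ targets. Let a prime denote the exchange of $u$ and $v$. The set $V'$ plays the same role for the backward chain.

Let $\mathcal F$ be the space of polynomials of degree at most $r-1$ in each of $u$ and $v$. We construct a signed measure $\omega$ on $V$ in three steps.

1. On the line $u=-\rho v$, take the weights (8) in the variable $v$, with $N=4k+2$. Place the $2k+1$ negative nodes at $v=0$, $v=-v_i/\rho$ and $v=v_i$, and interlace the positive nodes with them. The integral of $f\in\mathcal F$ is then $(-\rho)^{r-1}$ times the coefficient of $u^{r-1}v^{r-1}$ in $f$.
2. On each line $v=v_i$, take the weights (8) in the variable $u$, with $N=2k+2$. These weights annihilate $\mathcal F$. Place the $k+1$ negative nodes at $u=-v_i/\rho,v_1,\dots,v_k$. Place the positive node between the first two of them at $u=-\rho v_i$. Add the positive multiple of these weights that cancels the mass at $(-\rho v_i,v_i)$ from Step 1.
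3. Average the result as the largest node in Step 2 varies uniformly over $[1/2,3/4]$.

Write $\omega=\omega_+-\omega_-$. All the remaining negative nodes lie in $V\cap V'$. The functional in Step 1 is symmetric in $u$ and $v$, so $\omega$ and $\omega'$ agree on $\mathcal F$. Consequently $\chi=\omega_++\omega_-'$ is a positive measure on $V$ that agrees with $\chi'$ on $\mathcal F$.

The conditional law of the interior vertices given $(x_0,x_k)$ is fixed. So $P_{u,v}$ is an affine function of

$$t=(Ex_0,\,Ex_k,\,Ex_0x_k)=\frac{(u+\rho v,\ v+\rho u,\ \rho+uv)}{1+\rho uv}.$$

Let $\mu$ and $\nu$ be the laws of $t$ when $(u,v)$ is drawn from the normalized measures $(1+\rho uv)^{r-1}\chi$ and $(1+\rho uv)^{r-1}\chi'$. A polynomial in $t$ of degree below $r$, multiplied by $(1+\rho uv)^{r-1}$, belongs to $\mathcal F$. Hence the moments of $\mu$ and $\nu$ agree below order $2k+2$.

The line $v=v_i$ maps smoothly and monotonically into a straight line with direction

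$$\big(1-\rho^2v_i^2,\ \rho(1-v_i^2),\ (1-\rho^2)v_i\big).$$

This direction is an invertible linear image of $(1,v_i,v_i^2)$, so any three of these directions are independent. By Step 3, $\mu$ is regular. Every line of $V$ has positive mass, so Assumption 1 holds.

Any other DAG $H$ in the equivalence class is the chain rooted at some $x_a$ with $a\ge1$. Suppose that $\Gamma(H)=0$, and consider the segment of $v=v_i$ from Step 3. There, the root table and the backward tables agree with $\theta$ at only finitely many points. So one of the $k-a$ forward tables must agree with $\theta$ at $v=v_i$. Each forward table can do this for at most one $i$, which is a contradiction. Thus Assumption 3 holds for some $\lambda>0$. By symmetry, the same conclusions hold for $\nu$ and the backward chain.

These examples give the main result of this section.

**Theorem 2.** *Let $k\ge1$, $d\ge2$, $q\ge3$ and $p\ge\max\{3,k+1\}$. There are $\lambda_0>0$ and $C$, depending only on $k$ and $d$, with the following property. For $\lambda\le\lambda_0$, each of Problems A and B has two models with different answers such that, for every $m$ and every pooling scheme, any learner that sees only the scheme and its pooled distributions has average error probability at least*

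$$\tfrac12-C\sqrt{W_r}$$

*on these two models. In Problem A, every intervention has at most one target. In Problem B, the two DAGs orient every edge oppositely.*

**Proof.** For Problem A, use Example 1. For Problem B, use Example 2 if $k\le2$ and Example 3 if $k\ge3$. Add isolated fair coins until there are $p$ vertices. Since $|S|\le d$, the margins stay positive independently of $p$.

In each example, the post-intervention distribution is an affine function of $t$. So the pooled distributions are the same function of $\Pi T$ in both models. The average error probability is at least $(1-d_{TV})/2$, and Lemma 2 applies. ∎

## 4. The number of re-samplings

In this section, $\mathbb I_1,\dots,\mathbb I_K$ are independent uniform subsets of size $s$, unless another scheme is named. A pool and its complement give the same $\Pi$, so we assume $1\le s\le m/2$. We let $m\to\infty$, and $s$ and $K\ge1$ may depend on $m$.

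**Lemma 3.** *Let $r\ge4$ be even, and let $K_r$ be given by (1). If $K/K_r\to0$, then $W_r\to0$ in probability. If $K/K_r\to\infty$, then $W_r^*\to\infty$ in probability.*

**Proof.** By (2), discarding pools cannot increase any $W_\ell$. We may therefore assume $K\le K_r\log m$, so that $K=o(m)$.

We use the inequalities of Rosenthal (1970). For independent $Y_a$ and $\ell\ge2$, they state that $E|\sum Y_a|^\ell\le C(B^\ell+\sum E|Y_a|^\ell)$. Here $B=(\sum EY_a^2)^{1/2}$ for centered variables, and $B=\sum EY_a$ for non-negative ones.

Put $\alpha=s/m$ and

$$z_a=\frac{1_{\mathbb I_a}-\alpha\mathbf 1}{\sqrt{s(1-\alpha)}},\qquad Q=\sum_{a=1}^Kz_az_a^\top .$$

The $z_a$ are independent unit vectors in $\mathbf 1^\perp$, and their covariance on that space is $I/(m-1)$. For such vectors, Vershynin (2012, Theorem 5.62) shows that the Gram matrix differs from the identity by at most $C(EU\log K)^{1/2}$ in expected operator norm, where

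$$U=\max_a\sum_{b\ne a}\langle z_a,z_b\rangle^2 .$$

Given $z_a$, the inner products are independent and have second moment $1/(m-1)$. Each is a hypergeometric variable of mean $s^2/m$, centered and divided by $s(1-\alpha)$. The even central moments of a hypergeometric variable are at most those of the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence

$$E\langle z_a,z_b\rangle^{4r}\le C(m^{-2r}+s^{2-4r}/m).$$

Bounding the maximum over $a$ by a sum, we get

$$EU^{2r}\le CK\big[(K/m)^{2r}+Ks^{2-4r}/m\big]\le C(\log m)^{2r}/m .$$

So, with probability tending to one, $Q$ has rank $K$ and its non-zero eigenvalues lie in $[1/2,3/2]$. On this event,

$$\tfrac23Q\preceq\Pi\preceq\mathbf 1\mathbf 1^\top/m+2Q . \tag{10}$$

Next, $z_{aj}^2\le1/s$ and $Ez_{aj}^2=1/m$. For $j\ne l$, we have $Ez_{aj}z_{al}=-1/(m(m-1))$. We also have $Ez_{aj}^2z_{al}^2\le1/m^2$, because the two membership indicators are negatively correlated. Rosenthal's inequalities now give, for $2\le\ell\le r$,

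$$E\sum_jQ_{jj}^\ell\le C\big(K^\ell m^{1-\ell}+Ks^{1-\ell}\big),\qquad E\sum_{j\ne l}|Q_{jl}|^\ell\le C\big(K^{\ell/2}m^{2-\ell}+Ks^{2-\ell}\big). \tag{11}$$

Suppose that $K/K_r\to0$. For $\ell=r$, both bounds in (11) tend to zero; here $K^{r/2}m^{2-r}\le(K/m)^{r/2}$ because $r\ge4$. By (2) and (10),

$$W_r\le C\Big(m^{2-r}+\sum_{j,l}Q_{jl}^r\Big)\to0$$

in probability.

Suppose now that $K/K_r\to\infty$. With probability tending to one, $W_1=m$ and $W_2=K+1$. For $3\le\ell\le r$, it suffices by (10) to show that $W_\ell(Q)\to\infty$. After passing to subsequences, there are two cases.

If $Ks^{2-\ell}\to\infty$, then eventually $s\le K=o(m)$, so $\alpha\to0$. Therefore

$$W_\ell(Q)=\sum_{a_1,\dots,a_\ell}\Big(\sum_jz_{a_1j}\cdots z_{a_\ell j}\Big)^2\ge\sum_a\Big(\sum_jz_{aj}^\ell\Big)^2=(1+o(1))Ks^{2-\ell}\to\infty .$$

If $Ks^{2-\ell}$ is bounded, then so is $Ks^{2-r}$, and hence $K/m^{1-1/r}\to\infty$. Thus $\Lambda=m(K/m)^\ell\to\infty$. Since $\operatorname{tr}Q=K$, Jensen's inequality gives $\sum_jQ_{jj}^\ell\ge\Lambda$. By (11) and $\ell\ge3$, the off-diagonal terms contribute $O_P(\sqrt\Lambda+1)$. So again $W_\ell(Q)\to\infty$ in probability. ∎

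**Theorem 3.** *Fix $p,q,d,k,\lambda$. Put $K^*=\min\{s^2,m^{3/4}\}$ for Problem A, and $K^*=\min\{s^{2k},m^{1-1/(2k+2)}\}$ for Problem B.*

1. *If $K/K^*\to\infty$, then the error probability of Algorithm 1 tends to zero uniformly over the models of the problem. This also holds for pooled tables with $n\ge4$ in Problem A, and with $n\ge2k+2$ in Problem B.*
2. *Let the parameters be as in Theorem 2. If $K/K^*\to0$, then every learner that sees only the pools and their distributions has average error probability at least $1/2-o(1)$ on two fixed models.*

**Proof.** Condition on the scheme, and combine Lemma 3 with Theorems 1 and 2. Then use bounded convergence. ∎

**Remark.** Edge frequencies are far from attaining this threshold. In either model of Example 1, a pool has distribution $P_{\bar t}$, and $\bar t_1\bar t_2\ne0$ except with probability at most $2(3/4)^s$. So, unless $K$ is exponential in $s$, error-free independence tests return the complete graph for every pool in both models, with probability tending to one as $s\to\infty$.

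Graph merging has another source of arrows: an intervention that deletes an edge can create a v-structure. We now show that no exponent below one suffices to recover these arrows.

**Theorem 4.** *For every $\varepsilon\in(0,1)$, there are two models on three binary vertices that satisfy Assumption 1, have at most two targets per intervention, and orient one edge oppositely, such that the following statements hold.*

1. *Given the individual $P_j$, graph merging orients this edge correctly with probability tending to one.*
2. *If $K\le m^{1-\varepsilon}$ and $m^\varepsilon\le s\le m/2$, then every learner that sees only the pools and their distributions has average error probability at least $1/2-o(1)$ for this edge.*

**Proof.** Choose an even $r\ge2+1/\varepsilon$, so that $K/K_r\to0$. Fix an irrational $b\in(0,1/3)$. For $t\in[0,1/3]^2$ and $x_i\in\{\pm1\}$, put

$$P_t=\tfrac18(1+t_1x_1x_2+t_2x_1x_3+bx_2x_3).$$

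The three marginal covariances are $t_1$, $t_2$ and $b$. The three conditional covariances are $t_1-bt_2$, $t_2-bt_1$ and $b-t_1t_2$.

Let $N$ be Binomial$(r,1/2)$. Let $\gamma_0$ be the equal mixture of the uniform law on $[0,1/3]$ and the law of $N/(3r)$ given that $N$ is even. Define $\gamma_1$ in the same way with $N$ odd. By (8), their moments agree below order $r$. The same is then true of the regular laws $\mu=\gamma_0\otimes\gamma_1$ and $\nu=\gamma_1\otimes\gamma_0$.

Under $\mu$, we have $t_2\ne0$ almost surely. The conditional covariances are also non-zero almost surely, since the atoms are rational and $b$ is not. Take the complete DAG with order $x_1,x_2,x_3$. As its observational distribution, take $P_{t^*}$ for an atom $t^*$ of $\mu$ with $t_1^*\ne0$. Only $x_2$ and $x_3$ are ever targets.

When $t_1=0$, which has probability $2^{-r}$, the intervention deletes $x_1\to x_2$, and $G_j$ is $x_1\to x_3\leftarrow x_2$. Otherwise $G_j$ is complete. So Assumption 1 holds, and graph merging finds $x_2\to x_3$ with probability $1-(1-2^{-r})^m$.

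Exchanging $x_2$ and $x_3$ gives the model for $\nu$. The second claim follows from Lemmas 2 and 3. ∎

The bounds of Section 3 also cover designed pools. Say that a scheme has *resolution* $s$ if $\Pi_{jj}\le1/s$ for all $j$. This means that, in every linear combination of the pools, each intervention carries at most a fraction $1/s$ of the squared weight.

**Corollary 1.** *Fix the parameters as in Theorem 2. If $s^{r-1}/m\to\infty$, then no scheme of resolution $s$ solves the problem consistently from its pooled distributions, however many pools it has. If $s^{r-1}/m\to0$ and $s$ divides $m$, then a partition into pools of size $s$ does.*

**Proof.** Resolution $s$ implies $|\Pi_{jl}|\le1/s$. Hence $W_r\le s^{2-r}\operatorname{tr}\Pi\le m/s^{r-1}$. For the partition, $W_\ell=m/s^{\ell-1}$ for every $\ell$. Apply Theorems 1 and 2. ∎

## 5. Discussion

We have determined how many re-sampled pools are needed to learn a discrete causal network from their distributions. For pools containing a fixed fraction of the interventions, the exponent of $m$ is $3/4$ for the Markov equivalence class, and $1-1/(2k+2)$ for a DAG identified by sparse targets. It approaches $1$ for the arrows that come from deleted edges.

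Much of this cost comes from choosing large pools at random. If $K$ pools each omit a single, distinct intervention, then $W_\ell\ge K$ for all $\ell$, so any $K\to\infty$ suffices. When individual interventions must stay hidden, Corollary 1 shows that a partition reaches the best possible resolution. For the equivalence class, this resolution has order $m^{1/3}$.

Our results have four limitations.

- The lower bounds concern exact pooled distributions, and hence also fresh samples from them. They do not cover labeled data, or tables of overlapping pools that share observations.
- The examples use soft interventions, and the orders may differ when all interventions are hard.
- For a general scheme, Theorems 1 and 2 leave a gap when $W_r$ is large but some $W_\ell$ with $\ell$ odd is small. Lemma 3 shows that this does not affect re-sampling.
- We have not optimized the constants, and we make no claim that Step 4 of Algorithm 1 is computationally efficient.
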